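\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\At}{\widetilde{A}}
\newcommand{\bt}{\widetilde{b}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Hu}{\underline{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Regularization by random errors in minimal residual Arnoldi methods
for large ill-posed linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Arnoldi method for ill-posed linear systems of large order $N$ is studied
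when each product with the matrix carries an independent isotropic Gaussian
error of fixed size and the orthogonalization is exact. We consider
discretizations of a compact operator under a stabilizability condition, which
always holds for normal operators. As $N\to\infty$, the error of the minimal
residual iterates is given by a Riccati recursion, uniformly over the first
$o(N)$ steps, and within this range it settles at a finite level without a
stopping rule. If the errors come from one fixed perturbation of the matrix and
the basis is random, no algorithm with the same number of products comes
asymptotically closer to the solution, in mean square, than the computed Krylov
subspace. For normal operators the iterates attain this bound, up to a factor
that tends to one as white noise in the data dominates the errors in the
products. Nonasymptotic bounds are proved for symmetric matrices and for
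matrices with field of values in the right half-plane. Finally, the results are
applied to the choice of the shift in minimal residual variants of the rational
Arnoldi method.
\end{abstract}

\section{Introduction}

This paper deals with linear systems
\begin{equation}
Ax=b,  \label{pr}
\end{equation}
where $A\in\mathbb{R}^{N\times N}$ is large and most of its singular values are
close to $0$. Brezinski, Novati and Redivo-Zaglia \cite{BNR}, developing an idea
of Riley \cite{Ri}, proposed to write
\begin{equation}
x=f(Z)b,\qquad Z=(A+\lambda I)^{-1},\qquad f(z)=\frac{z}{1-\lambda z},
\label{fz}
\end{equation}
and to approximate $f(Z)b$ by the Arnoldi method. They observed that, for
$\lambda$ large enough, the error of this rational Arnoldi (RA) method levels off
instead of growing again, and that its attainable accuracy compares well with
that of other solvers. They also noted that an analysis in exact arithmetic
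cannot determine $\lambda$, because it ignores the errors made in applying $Z$.
Their choice of $\lambda$ rests on balancing two condition numbers.

These observations raise three questions about an Arnoldi process that is run
with inexact products on an ill-posed problem. Can the iterates settle without
being stopped? At what error? Could another method do better with the same
products?

The available theory does not answer them. The regularization theorems for
conjugate gradient type methods \cite{Ha}, for GMRES \cite{CLR} and for rational
Krylov methods \cite{Gr,Ki} rely on stopping the iteration before the error
starts to grow, that is, before semi-convergence sets in. The theory of inexact
Krylov methods \cite{SS,GS} controls the gap between computed and true residuals,
and treats the errors as something to be kept small. Closest to our setting,
Chen, Greenbaum and Trogdon \cite{CGT} find the limit as $N\to\infty$ of the GMRES
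residual at a fixed step for $I+\eps\Gamma$, where $\eps<1$ and $\Gamma$ is a
normalized complex Gaussian matrix. That problem is well posed.

We answer the three questions in the following model. Each product has an
independent isotropic Gaussian error of norm about $\eps$, the right hand side
has white noise of norm about $\delta$, the orthogonalization is exact, and $x_m$
is the minimal residual (GMRES) iterate. Let
\begin{equation}
\Omega=\min\{1,\eps/|A|\},\qquad |A|=(A^TA)^{1/2},\qquad
d=\log\det(I+\eps^{-2}A^TA),  \label{om}
\end{equation}
where $\Omega$ is a function of $|A|$, equal to the identity on its kernel, and
$d$ is an effective dimension. For every symmetric $A$ we prove that, with high
probability,
\begin{equation}
\|x_m-x\|\le C\Big(\|\Omega x\|+\sqrt{m/N}\,\big(\|x\|+\delta/\eps\big)\Big)
\quad\text{if } C(d+1)\log N\le m\le N/C,  \label{intro1}
\end{equation}
with an absolute constant $C$. In this range the condition number plays no role,
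and all that remains of semi-convergence is a slow drift, whose order is sharp.
A similar bound, with a logarithmic loss, holds when the field of values $F(A)$
lies in the closed right half-plane.

The main results concern discretizations of a compact operator, with $\eps$ and
$\delta$ fixed, $N\to\infty$ and $m=o(N)$. Under a stabilizability condition, the
process is governed by the Riccati recursion
\begin{equation*}
\Pi_{m+1}=I-\big(I+\delta^{-2}bb^T+\eps^{-2}A\Pi_mA^T\big)^{-1},\qquad \Pi_0=0,
\end{equation*}
which gives the limiting error at every step (Theorem \ref{law}). The same
recursion bounds from below the mean square error of \emph{every} algorithm that
uses $m$ products with one fixed perturbed matrix, when the problem is given in
a random basis (Theorem \ref{opt}). For normal operators the condition is
automatic, and the error settles at a level at most $\sqrt2\,\|\Omega x\|$,
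whatever $\delta$ is. If moreover $\gamma=\eps\|x\|/\delta$ is small, this level
and the lower bound are both $(1+O(\gamma))\|\Omega x\|$. In that regime the
unstopped method, which uses neither $\eps$ nor $\delta$, is optimal including
the constant.

Several ingredients are known. Noise in the matrix of a least squares problem
acts like a Tikhonov penalty \cite{Bi}, and stochastic rounding raises the small
singular values of tall matrices \cite{Dex,MYD}. The difficulty here is that the
errors are fed back into the search space, so that one has to find out what this
space contains. The threshold $\eps$ in (\ref{om}) is the threshold for outlying
eigenvalues in \cite{Tao}. The recursion is that of the Kalman filter, and we
analyze it by the classical argument \cite{AM}. Lower bounds by Gaussian
conditioning go back to work on eigenvector computation \cite{SER} and on first
order methods with a fixed number of steps \cite{CMW}; see \cite{DEM} for linear
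systems with exact products.

The model has limits. By (\ref{intro1}), it is informative when $N$ is large and
$\eps\|x\|$ is not too small compared with $\delta$, as with coarse arithmetic, a
measured operator, or errors added on purpose. Moreover, the Galerkin iterates
used in \cite{BNR} do not settle in this model (Remark \ref{fom}). Our results
therefore concern a minimal residual variant of RA, and we do not claim that they
explain the small double precision experiments of \cite{BNR}.

The plan is the following. Section \ref{due} describes the perturbed process, and
Section \ref{tre} gives the nonasymptotic error analysis. Section \ref{quattro}
derives the Riccati recursion, and Section \ref{cinque} proves the lower bound.
Sections \ref{sei} and \ref{sette} treat the rational method and its Tikhonov
version.

\section{The Arnoldi method with random errors}

\label{due}

We describe the process for a generic matrix $A$. The rational method will be
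obtained by replacing $A$ with $I-\lambda Z$. Norms without subscript are
Euclidean or spectral, and $C$ denotes absolute constants.

Let $\eps>0$, $\delta\ge0$, $\bt=b+\delta g_0$ and $v_1=\bt/\|\bt\|$. At step $j$
the vector $Av_j+\eps g_j$ is orthonormalized against $v_1,\dots,v_j$. Assuming
that no breakdown occurs, we get
\begin{equation}
AV_m+\eps G_m=V_{m+1}\Hu_m,  \label{cla}
\end{equation}
where $V_m=[v_1,\dots,v_m]$, $G_m=[g_1,\dots,g_m]$, and $\Hu_m=(h_{i,j})$ is an
$(m+1)\times m$ Hessenberg matrix with upper square block $H_m$. We write $\cV_m$
for the range of $V_m$. The minimal residual iterate is
\begin{equation}
x_m=V_m\xi_m,\qquad \xi_m=\arg\min_\xi\big\|\,\|\bt\|e_1-\Hu_m\xi\big\|,
\label{mr}
\end{equation}
and $\rho_m$ is the value of the minimum. For a given $m$, set
\begin{equation*}
E=\eps G_mV_m^T,\qquad \At=A+E,\qquad \zeta=\delta g_0-Ex,\qquad
\nu=\|x\|+\delta/\eps .
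\end{equation*}
Then $\bt=\At x+\zeta$, and $x_m$ minimizes $\|\bt-\At h\|$ over $h\in\cV_m$.

In the \emph{Gaussian model}, $g_0,g_1,\dots$ are independent with law
$\mathcal N(0,N^{-1}I)$, and almost surely there is no breakdown for $m<N$. The
model includes exact GMRES applied to $A+\eps\Gamma$, where $\Gamma$ is
independent of $g_0$ and has independent $\mathcal N(0,N^{-1})$ entries. Indeed
$v_j$ is determined by $g_0,\Gamma v_1,\dots,\Gamma v_{j-1}$ and is orthogonal to
$v_1,\dots,v_{j-1}$, so that $g_j=\Gamma v_j$ is independent of the past.

The next section needs only a deterministic property of the errors. Define
\begin{equation*}
D=\eps(AA^T+\eps^2I)^{-1/2},\qquad D_*=\eps(A^TA+\eps^2I)^{-1/2},
\end{equation*}
\begin{equation*}
\|h\|_\eps=\|D_*^{-1}h\|=\big(\|h\|^2+\eps^{-2}\|Ah\|^2\big)^{1/2},
\end{equation*}
and $\Gh_m=[g_0,G_m]$. We call the errors \emph{$\eta$-incoherent} at step $m$ if
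\begin{equation}
\|\Gh_m^T\Gh_m-I\|\le\eta,\qquad \|DA\Gh_m\|\le\eta\eps,\qquad
\|D_*A^T\Gh_m\|\le\eta\eps .  \label{inc}
\end{equation}
This says that they are almost orthonormal, and almost orthogonal to the dominant
singular vectors of $A$.

\begin{proposition}
\label{gau}In the Gaussian model, let $s>0$ and suppose that
$\eta=3(\sqrt{m+1}+\sqrt d+s)/\sqrt N\le1$. Then (\ref{inc}) holds with
probability at least $1-4e^{-s^2/2}$.
\end{proposition}

\begin{proof}
Except with probability $2e^{-s^2/2}$, the singular values of $\Gh_m$ differ from
$1$ by at most $(\sqrt{m+1}+s)/\sqrt N$ \cite[Theorem II.13]{DS}. For a fixed
matrix $T$ with $\|T\|\le1$ we have
$\|T\Gh_m\|\le(\|T\|_F+\sqrt{m+1}+s)/\sqrt N$, except with probability
$e^{-s^2/2}$ \cite[Propositions 10.1 and 10.3]{HMT}. Take $T=DA/\eps$ and
$T=D_*A^T/\eps$. In both cases $\|T\|\le1$, and $\|T\|_F^2\le d$ because
$a/(1+a)\le\log(1+a)$ for $a\ge0$.
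\end{proof}

\section{Error analysis}

\label{tre}

Throughout this section we assume (\ref{inc}) with $0<\eta\le1/8$. The range
$\mathcal W$ of $\Gh_m$ contains $\zeta$ and the range of $E$, and we have
\begin{gather}
\|E\|\le2\eps,\quad \|\zeta\|\le2\eps\nu,\quad \|DAE\|\le\eta\eps^2,\quad
\|DAu\|\le2\eta\eps\|u\|\ \ (u\in\mathcal W),  \label{b1}\\
\|\At h\|\le3\eps\|h\|_\eps,\qquad \|h\|_\eps\le3\|h\|+\eps^{-1}\|\At h\|
\qquad(h\in\mathbb C^N).  \label{b2}
\end{gather}
We denote by $\dist_\eps(h)$ the distance, in the norm $\|\cdot\|_\eps$, from $h$
to the complex span of $\cV_m$. For real $h$ it is attained in $\cV_m$. We first
reduce the problem to one of approximation.

\begin{proposition}
\label{cea}For every matrix $A$,
\begin{equation*}
\|x_m-x\|_\eps\le C\big(\dist_\eps(x)+\|D_*x\|+\eta\nu\big).
\end{equation*}
\end{proposition}

\begin{proof}
Let $h=V_m\xi$, so that $Eh=\eps\Gh_m(0,\xi)$. By (\ref{inc}),
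$|\langle Ah,\Gh_mc\rangle|\le\eta\eps\|h\|_\eps\|c\|$ for all $c$. Expanding the
square gives
\begin{equation}
\|\At h\|^2\ge(1-3\eta)\eps^2\|h\|_\eps^2 .  \label{coe}
\end{equation}
Next, $\zeta=\eps\Gh_mc$ with $c=(\delta/\eps,-V_m^Tx)$. Here $\|c\|\le\nu$ and
$\langle c,(0,\xi)\rangle=-\langle x,h\rangle$, while
$|\langle x,h\rangle|\le\|D_*x\|\|h\|_\eps$. Hence
\begin{equation*}
|\langle\zeta,\At h\rangle|\le\eps^2\big(\|D_*x\|+2\eta\nu\big)\|h\|_\eps .
\end{equation*}
Take $h=x_m-z$ with $z\in\cV_m$. The normal equations and (\ref{b2}) give
\begin{equation*}
\|\At h\|^2=\langle\zeta+\At(x-z),\At h\rangle
\le\eps^2\big(\|D_*x\|+2\eta\nu+9\|x-z\|_\eps\big)\|h\|_\eps,
\end{equation*}
and the result follows from (\ref{coe}).
\end{proof}

Since $\dist_\eps(x)\le\|x_k-x\|_\eps$ for all $k\le m$, this already limits the
growth of the error after its minimum. To estimate $\dist_\eps(x)$, we show that
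$\cV_m$ almost contains the solutions of certain shifted systems. The
determinant argument is in the spirit of Moret \cite{Mo}.

\begin{proposition}
\label{shi}Let $t\in\mathbb C$, let $0<\mu_1\le\mu_2\le\cdots$ be the singular
values of $\At-tI$, and put $R_t=(\At-tI)^{-1}$. Then
\begin{equation*}
\dist_\eps(R_t\bt)\le C\nu e^{d}\Big(1+\frac{\eps+|t|}{\mu_1}\Big)
\prod_{j=1}^m\frac{3\eps}{\mu_j}.
\end{equation*}
\end{proposition}

\begin{proof}
We have $(\At-tI)V_m=V_{m+1}\Hu(t)$, where $\Hu(t)$ is a Hessenberg matrix with
the same subdiagonal as $\Hu_m$. Let $r$ be the smallest residual
$\bt-(\At-tI)V_m\xi$, $\xi\in\mathbb C^m$. Writing a distance as a ratio of
volumes, and using interlacing,
\begin{equation*}
\frac{\|r\|}{\|\bt\|}=\frac{|\det[e_1,\Hu(t)]|}{\det(\Hu(t)^*\Hu(t))^{1/2}}
\le\prod_{j=1}^m\frac{|h_{j+1,j}|}{\mu_j}.
\end{equation*}
By the Cauchy--Binet formula, (\ref{b2}) and interlacing,
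\begin{equation*}
\prod_{j=1}^mh_{j+1,j}^2\le\det(V_m^T\At^T\At V_m)
\le(3\eps)^{2m}\det(V_m^TD_*^{-2}V_m)\le(3\eps)^{2m}e^d .
\end{equation*}
Moreover $\|\bt\|\le\|A\|\|x\|+2\delta\le2\eps\nu e^{d/2}$. It remains to apply
(\ref{b2}) to $R_tr=R_t\bt-V_m\xi$, using $\At R_t=I+tR_t$.
\end{proof}

\begin{theorem}
\label{fin}There are absolute constants $C$ and $\eta_0>0$ with the following
property. Assume (\ref{inc}) with $0<\eta\le\eta_0$, and let $n$ be the smallest
even integer such that $2^{-n}\le\eta$.

\noindent(i) If $A$ is symmetric and $m\ge C(d+1)n$, then
\begin{equation*}
\|x_m-x\|\le C\big(\|Dx\|+\eta\nu\big).
\end{equation*}
(ii) If $F(A)\subset\{\operatorname{Re}z\ge0\}$ and $m\ge C(d+n)$, then
\begin{equation*}
\|x_m-x\|\le C\big(n^2\|Dx\|+\|D_*x\|+\eta\nu\big).
\end{equation*}
\end{theorem}

\begin{proof}
Choose $\eta_0\le1/8$ so small that $n^2\eta\le1$, and put $\tau=16\eps$. By
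Proposition \ref{cea}, it is enough to find $z$ such that
$\dist_\eps(z)\le\eta\nu$ and $\|z-x\|_\eps$ satisfies the stated bound. We take
$z=q(\At)\bt$, where the rational function $q$ approximates $1/a$ for large $a$
and is very small on the disc $|a|\le2\eps$. The latter property removes $\zeta$.

\smallskip
(i) Here $D_*=D$. Let $t$ run over the roots of $t^n=-\tau^n$. Since $n$ is even,
$|\sin\arg t|\ge2/n$, and so $|a-t|\ge(2/n)\max\{|a|,\tau\}$ for real $a$. In
particular $\|(A-tI)^{-1}D^{-1}\|\le n/\eps$. We use the factorization
\begin{equation*}
\At-tI=(A-tI)\big(I-E/t+(A-tI)^{-1}AE/t\big).
\end{equation*}
By (\ref{b1}), $\|E/t\|\le1/8$ and the last term has norm at most $n\eta/16$.
Therefore
\begin{equation}
R_t=\Big(\sum_{i\ge0}t^{-i}E^i+F_t\Big)(A-tI)^{-1},\qquad \|F_t\|\le n\eta,
\qquad\|R_t\|\le n/\tau .  \label{res}
\end{equation}
For $j\in\mathbb Z$ define
\begin{equation*}
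q_j(a)=\frac1n\sum_t\frac{t^{-j}}{a-t},\qquad
T_j=q_j(\At)=\frac1n\sum_tt^{-j}R_t .
\end{equation*}
Partial fractions give $q_j(a)=a^{n-1-j}/(a^n+\tau^n)$ for $0\le j<n$, and
$q_{j+n}=-\tau^{-n}q_j$. Thus $|q_j(a)|\le\tau^{-j}/\max\{|a|,\tau\}$ for all $j$
and all real $a$. By (\ref{res}),
\begin{equation}
\|T_jD^{-1}\|\le\sum_{i\ge0}\|E\|^i\,\|q_{j+i}(A)D^{-1}\|
+\frac{n^2\eta}{\eps\tau^j}\le\frac{3}{\eps\tau^j}.  \label{tj}
\end{equation}

Let $z=T_0\bt$. From $\bt=\At x+\zeta$, $\At R_t=I+tR_t$ and $\sum_tt=0$, we get
\begin{equation*}
z-x=T_{-1}x+T_0\zeta,\qquad \At(z-x)=T_{-2}x+(I+T_{-1})\zeta .
\end{equation*}
By (\ref{tj}), the terms containing $x$ are at most $C\|Dx\|$ and $C\eps\|Dx\|$
respectively. For the others, the identity
$R_t=(E-tI)^{-1}-R_tA(E-tI)^{-1}$ yields
\begin{equation*}
T_j\zeta=q_j(E)\zeta+\sum_{i\ge0}T_{j+i+1}AE^i\zeta .
\end{equation*}
Since $E^i\zeta\in\mathcal W$, (\ref{b1}) and (\ref{tj}) bound the series by
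$\tau^{-j}\eta\nu$. Also $\|q_0(E)\zeta\|\le2\cdot8^{-n}\nu\le\eta\nu$ and
$I+q_{-1}(E)=Eq_0(E)$. Hence $\|T_0\zeta\|\le2\eta\nu$ and
$\|(I+T_{-1})\zeta\|\le2\tau\eta\nu$. By (\ref{b2}),
$\|z-x\|_\eps\le C(\|Dx\|+\eta\nu)$.

At most $d$ eigenvalues of $A$ exceed $8\eps$ in modulus. So all but at most $d$
singular values of $\At-tI$ are at least $6\eps$, and by (\ref{res}) all of them
are at least $\tau/n$. Proposition \ref{shi} gives
$\dist_\eps(z)\le C\nu(en)^{d+1}2^{-m}$, which is at most $\eta\nu$ for the stated
$m$.

\smallskip
(ii) Let $R=(\At+\tau I)^{-1}$, $\varphi(a)=a/(a+\tau)$ and
$\Phi=\varphi(\At)=I-\tau R$. Since $\operatorname{Re}F(\At)\ge-2\eps$,
\begin{equation}
\|(\At+\tau I)h\|^2\ge\|\At h\|^2+192\eps^2\|h\|^2\ge\tfrac12\eps^2\|h\|_\eps^2 .
\label{acc}
\end{equation}
Thus $\|\Phi\|\le1$, and the same inequality for the transposes gives
$\|RD^{-1}\|\le2/\eps$. Take $z=q(\At)\bt$ with
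\begin{equation*}
q(a)=\frac{(2-\varphi(a)^n)\,\varphi(a)^{n-1}}{a+\tau},\qquad\text{so that}\qquad
1-aq(a)=(1-\varphi(a)^n)^2 .
\end{equation*}
Then
\begin{equation*}
(\At+\tau I)(z-x)=-\tau^2\Big(\sum_{i=0}^{n-1}\Phi^i\Big)^2Rx
+(2I-\Phi^n)\Phi^{n-1}\zeta .
\end{equation*}
The first term is at most $C\eps n^2\|Dx\|$. For the second, $\Phi_0=\varphi(E)$
has norm at most $1/7$, and $\Phi-\Phi_0=\tau RA(E+\tau I)^{-1}$. The space
$\mathcal W$ is invariant under functions of $E$, so (\ref{b1}) gives
$\|(\Phi-\Phi_0)u\|\le5\eta\|u\|$ for $u\in\mathcal W$. From
\begin{equation*}
\Phi^{n-1}\zeta=\Phi_0^{n-1}\zeta+\sum_{i=0}^{n-2}\Phi^{n-2-i}(\Phi-\Phi_0)\Phi_0^i\zeta
\end{equation*}
we obtain $\|\Phi^{n-1}\zeta\|\le C\eps\eta\nu$. By (\ref{acc}),
$\|z-x\|_\eps\le C(n^2\|Dx\|+\eta\nu)$.

Finally, $q$ vanishes at infinity and its only pole is $-\tau$. The spectrum of
$\At$ lies outside the circle $|t+\tau|=8\eps$, and so
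\begin{equation*}
z=\frac1{2\pi i}\oint_{|t+\tau|=8\eps}q(t)R_t\bt\,dt .
\end{equation*}
On this circle $|q(t)|\le9^n/(8\eps)$ and $\mu_1\ge6\eps$. Proposition \ref{shi}
gives $\dist_\eps(z)\le C\nu\,9^ne^d2^{-m}$, which is at most $\eta\nu$ for the
stated $m$.
\end{proof}

For symmetric $A$ we have $\|Dx\|\le\|\Omega x\|$. Taking $s=\sqrt m$ in
Proposition \ref{gau} and $\eta=12\sqrt{m/N}$ in the theorem, we obtain
(\ref{intro1}) with probability at least $1-4e^{-m/2}$. If $x=|A|^\mu w$ with
$0<\mu\le1$, then $\|\Omega x\|\le\eps^\mu\|w\|$. Thus $\eps$ plays the part of a
regularization parameter.

\begin{remark}
The drift in (\ref{intro1}) cannot be removed. For $A=0$ and $x=0$ we have
$\xi_m=(\delta/\eps)G_m^\dagger g_0$, and the mean of the inverse Wishart
distribution gives $\Ex\|x_m-x\|^2=\nu^2m/(N-m-1)$. This is the reason for the
restriction $m=o(N)$ below.
\end{remark}

\section{Asymptotic error representation}

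\label{quattro}

From now on $A$ is a compact operator on the real space $\ell^2$, $A^T$ is its
adjoint, and $b=Ax\ne0$. We identify $\mathbb R^N$ with the first $N$ coordinates.
A \emph{discretization} is a sequence $A_N\in\mathbb R^{N\times N}$,
$b_N\in\mathbb R^N$ with $\|A_N-A\|\to0$ and $\|b_N-b\|\to0$, in probability if
they are random. The process of Section \ref{due} is applied to $A_N$ and
$\bt=b_N+\delta g_0$ in the Gaussian model, with $\eps>0$ and $\delta\ge0$ fixed.

For an operator $X\ge0$ put $M=M(X)=I+\eps^{-2}AXA^T$ and
\begin{equation}
\Psi(X)=M^{-1}-\frac{M^{-1}bb^TM^{-1}}{\delta^2+b^TM^{-1}b},\qquad
\cR(X)=I-\Psi(X).  \label{ric}
\end{equation}
Equivalently,
\begin{equation}
\langle\Psi(X)u,u\rangle=\min_{\alpha\in\mathbb R}\big\{\delta^2\alpha^2+
\langle M(X)^{-1}(u-\alpha b),u-\alpha b\rangle\big\}.  \label{var}
\end{equation}
The map $\cR$ is Lipschitz on bounded sets, and $0\le\cR(X)\le I$. For $\delta>0$
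we have $\Psi(X)=(M(X)+\delta^{-2}bb^T)^{-1}$. Since inversion is decreasing and
convex in the operator order, $\cR$ is increasing and concave. Moreover, with
$L(X)=\eps^{-1}\Psi(X)A$,
\begin{align}
\cR(Y)-\cR(X)&\le L(X)(Y-X)L(X)^T,  \label{r1}\\
\cR(X)&\ge\cR(X)^2+L(X)XL(X)^T.  \label{r2}
\end{align}
Here (\ref{r1}) is the tangent inequality of a concave map, and (\ref{r2}) follows
from $\cR-\cR^2=\Psi(\Psi^{-1}-I)\Psi$. All these inequalities extend to
$\delta=0$ by continuity. We define
\begin{equation*}
\Pi_0=0,\qquad\Pi_{m+1}=\cR(\Pi_m),
\end{equation*}
and we write $\cR^{(m)}$ for the $m$-th iterate of $\cR$.

Let $\cK$ be the smallest closed subspace that contains $x$ and is invariant under
$A$ and $A^T$, and let $Q$ be the orthogonal projection onto it. Our
stabilizability condition is that
\begin{equation}
u\in\cK+i\cK,\quad A^Tu=tu,\quad|t|\ge\eps,\quad b^Tu=0
\qquad\Longrightarrow\qquad u=0 .  \label{stab}
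\end{equation}
It involves finitely many eigenvalues. It always holds when $A$ is normal: in that
case $u$ is also an eigenvector of $A$, and $t\,x^Tu=b^Tu=0$ implies that $u$ is
orthogonal to $\cK$.

\begin{proposition}
\label{sha}Assume (\ref{stab}). Then $\Pi_m$ increases to a fixed point $\Pi$ of
$\cR$, and both $\Pi_m$ and $\cR^{(m)}(I)Q$ converge to $\Pi$ in norm. Moreover,
let $X_0=0,X_1,X_2,\dots$ be a finite sequence with $0\le X_m\le I$. As
$\vartheta\to0$, uniformly in $m$ and in the sequence, the following hold.

\noindent(a) If $\|X_{k+1}-\cR(X_k)\|\le\vartheta$ for all $k$, then
$\|(X_m-\Pi_m)Q\|=o(1)$.

\noindent(b) If $X_{k+1}\le\cR(X_k)+\vartheta I$ for all $k$, then
$\langle X_mx,x\rangle\le\langle\Pi_mx,x\rangle+o(1)$.
\end{proposition}

\begin{proof}
The operators $\Pi_m$ and $\cR^{(m)}(I)$ commute with $Q$, and $\Pi_m$ vanishes on
$\cK^\perp$. For the first claim we may therefore work on $\cK$. The two sequences
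are monotone, so they converge strongly. Since $A$ is compact and $\cR(X)$ depends
continuously on $AXA^T$, they converge in norm to fixed points $\Pi\le\Pi^+$. By
(\ref{r1}), $\Delta=\Pi^+-\Pi$ satisfies $0\le\Delta\le L\Delta L^T$, where
$L=L(\Pi)$ is compact.

Suppose that $L^Tu=\mu u$ with $|\mu|\ge1$. By (\ref{r2}),
$u^*\Pi u\ge\|\Pi u\|^2+|\mu|^2u^*\Pi u$, so $\Pi u=0$. Then $\Psi(\Pi)u=u$ and
$A^Tu=\eps\mu u$. Also $b^Tu=0$, since $\Pi\ge\Pi_1=bb^T/(\delta^2+\|b\|^2)$. By
(\ref{stab}), $u=0$. Hence the spectral radius of $L$ is less than $1$, and
$\Delta\le L^k\Delta(L^T)^k\to0$.

For (a), fix $k$. If $m\le k$, the Lipschitz property gives
$\|X_m-\Pi_m\|\le c_k\vartheta$, with $c_k$ independent of the sequence. If $m>k$,
it gives $\|X_m-\cR^{(k)}(X_{m-k})\|\le c_k\vartheta$. Both $\cR^{(k)}(X_{m-k})$
and $\Pi_m$ have the form $\Pi_k+Y$ with $0\le Y\le\cR^{(k)}(I)-\Pi_k\le I$. For
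such $Y$,
\begin{equation*}
\|YQ\|^2\le\|QYQ\|\le\|(\cR^{(k)}(I)-\Pi_k)Q\|.
\end{equation*}
Let $\vartheta\to0$ and then $k\to\infty$. For (b), monotonicity and the Lipschitz
property give $X_m\le\Pi_m+c_k\vartheta I$ for $m\le k$, and
$X_m\le\cR^{(k)}(I)+c_k\vartheta I$ for $m>k$. Since $x\in\cK$, we conclude in the
same way.
\end{proof}

We can now describe the iterates. Define
\begin{gather*}
p_m=A^T(A\Pi_mA^T+\eps^2I)^{-1}b,\qquad\beta_m^2=\langle(I-\Pi_m)x,x\rangle,\\
\cE_m^2=\beta_m^2+\langle\Pi_m(x-p_m),x-p_m\rangle .
\end{gather*}
Their limits $p$, $\beta$, $\cE$ as $m\to\infty$ are given by the same formulas
with $\Pi$ in place of $\Pi_m$.

\begin{theorem}
\label{law}Assume (\ref{stab}), and let $m_N=o(N)$ and $u\in\ell^2$. For every
discretization, as $N\to\infty$,
\begin{gather*}
\dist(x,\cV_m)=\beta_m+o(1),\qquad\|x_m-x\|=\cE_m+o(1),\\
\|x_m-V_mV_m^Tp_m\|=o(1),\qquad
\langle x_m,u\rangle=\langle\Pi_mp_m,u\rangle+o(1),\\
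\rho_m^2=\delta^2+\langle M(\Pi_m)^{-1}b,b\rangle+o(1).
\end{gather*}
Each $o(1)$ tends to $0$ in probability, uniformly in $1\le m\le m_N$. In
particular, $\|x_m-x\|\to\cE$ in probability whenever $m\to\infty$ and $m=o(N)$.
\end{theorem}

\begin{proof}
Choose $r=r_N\to\infty$ with $r=o(N)$, let $P$ project onto the first $r$
coordinates, and put
\begin{equation}
A'=PAP,\qquad x'=Px,\qquad b'=A'x'.  \label{tru}
\end{equation}
By compactness $A'\to A$ and $b'\to b$. So the maps $\Psi'$, $\cR'$ defined by
(\ref{ric}) with $A'$, $b'$ converge to $\Psi$, $\cR$, uniformly for $0\le X\le I$.

The estimates in the proof of Proposition \ref{gau} show that
$\|P\Gh_{m_N}\|=o(1)$, and that the singular values of $\Gh_{m_N}$ are $1+o(1)$.
Hence the polar factor $[g_0',g_1',\dots]$ of $(I-P)\Gh_{m_N}$ differs from
$\Gh_{m_N}$ by $o(1)$ in norm. Its columns are orthonormal and orthogonal to the
range of $P$. For $0\le m\le m_N$ set
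\begin{equation*}
Y=[\,\bt,\ \eps^{-1}A_NV_m+G_m\,],\qquad
Y'=[\,b'+\delta g_0',\ \eps^{-1}A'V_m+G_m'\,],
\end{equation*}
with $G_m'=[g_1',\dots,g_m']$ and the same $V_m$ in both. The range of $Y$ is
$\cV_{m+1}$, and $\|Y-Y'\|=o(1)$. For $w$ in the range of $P$,
\begin{equation}
\|w-Y'(\alpha,\xi)\|^2=\|w-\alpha b'-\eps^{-1}A'V_m\xi\|^2
+\delta^2\alpha^2+\|\xi\|^2 .  \label{pyt}
\end{equation}
Taking $w=0$ and recalling that $b\ne0$, we see that the singular values of $Y'$
stay between two positive constants independent of $m$ and of large $N$.
Therefore the orthogonal projections onto the ranges of $Y$ and $Y'$ differ by
$o(1)$.

Let $X_m=PV_mV_m^TP$. Minimizing (\ref{pyt}) over $\xi$, and then over $\alpha$ by
(\ref{var}), shows that the squared distance from $w$ to the range of $Y'$ is
$\langle\Psi'(X_m)w,w\rangle$. Thus
\begin{equation*}
X_{m+1}=\cR'(X_m)+o(1)=\cR(X_m)+o(1)
\end{equation*}
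in norm, and Proposition \ref{sha}(a) gives $\|(X_m-\Pi_m)Q\|=o(1)$. Since
$P\to I$ strongly, it follows that
\begin{equation}
\langle V_mV_m^Tw,u\rangle=\langle\Pi_mw,u\rangle+o(1),  \label{wea}
\end{equation}
uniformly for $w$ and $u$ in fixed compact subsets of $\cK$ and $\ell^2$. Taking
$w=u=x$ proves the first formula.

The vector $\xi_m$ minimizes $\|Y(1,-\eps\xi)\|$. This least squares problem is
uniformly well conditioned, so replacing $Y$ by $Y'$ changes the minimizer and
the minimum by $o(1)$. By (\ref{pyt}), the new problem is
\begin{equation*}
\min_\xi\ \|b'-A'V_m\xi\|^2+\eps^2\|\xi\|^2+\delta^2 .
\end{equation*}
Consequently
\begin{equation*}
\xi_m=\eps^{-2}V_m^TA^TM(X_m)^{-1}b+o(1),\qquad
\rho_m^2=\delta^2+\langle M(X_m)^{-1}b,b\rangle+o(1).
\end{equation*}
The vectors $p_m$ form a convergent sequence in $\cK$, and so
\begin{equation*}
M(X_m)^{-1}b-M(\Pi_m)^{-1}b=M(X_m)^{-1}A(\Pi_m-X_m)p_m=o(1).
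\end{equation*}
This proves the third and the fifth formula. The remaining two follow from
(\ref{wea}) and from
$\|V_mV_m^Tp_m-x\|^2=\dist(x,\cV_m)^2+\|V_m^T(x-p_m)\|^2$.
\end{proof}

For normal operators the limit can be made explicit. Let $\Omega$ be as in
(\ref{om}), and let
\begin{equation*}
\Pi^0=I-\Omega^2=\big(1-\eps^2/|A|^2\big)_+ .
\end{equation*}

\begin{theorem}
\label{nor}Let $A$ be compact and normal. For every $\delta\ge0$ we have
$\cE\le\sqrt2\,\|\Omega x\|$. If $\gamma=\eps\|x\|/\delta\le1$, then
\begin{equation}
(1-\gamma)\|\Omega x\|^2\le\beta^2\le\cE^2\le(1+4\gamma)\|\Omega x\|^2,\qquad
\|\Pi p-\Pi^0x\|\le2\gamma\|\Omega x\|.  \label{sharp}
\end{equation}
\end{theorem}

\begin{proof}
We work on $\cK$. Put $\Sigma=\eps^{-2}|A|^2$, so that
$\Omega^{-2}=\max\{1,\Sigma\}$. By normality $M(\Pi^0)=\Omega^{-2}$, and hence
$\cR(\Pi^0)\ge I-\Omega^2=\Pi^0$. It follows that $\cR^{(m)}(I)\ge\Pi^0$ for all
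$m$. By Proposition \ref{sha}, $\Pi\ge\Pi^0$, and so $\beta\le\|\Omega x\|$.

Write $p=\Theta x$ with $\Theta=\eps^{-2}A^TM(\Pi)^{-1}A$. From
$\Pi^0\le\Pi\le I$ we get
\begin{equation*}
\Sigma(I+\Sigma)^{-1}\le\Theta\le\Theta_0:=\Sigma\Omega^2\le I .
\end{equation*}
Thus $0\le I-\Theta\le\Omega^2$. We shall use repeatedly that
$0\le Y\le c\,\Omega^2$ implies $Y^2\le cY$, and therefore
$\|Yw\|\le c\|\Omega w\|$. In particular
\begin{equation}
\|x-p\|\le\|\Omega x\|,  \label{xp}
\end{equation}
and $\cE^2\le2\|\Omega x\|^2$.

Now let $\gamma\le1$ and $X=\Pi^0+\gamma\Omega^2$. Since
$\delta^{-2}bb^T\le\gamma^2\Sigma$,
\begin{equation*}
\Psi(X)^{-1}\le\Omega^{-2}+\gamma\Sigma\Omega^2+\gamma^2\Sigma
\le(1+\gamma+\gamma^2)\,\Omega^{-2}.
\end{equation*}
Hence $\Psi(X)\ge(1-\gamma)\Omega^2$, that is, $\cR(X)\le X$. By monotonicity,
\begin{equation}
0\le\Pi-\Pi^0\le\gamma\Omega^2,  \label{san}
\end{equation}
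which gives the lower bound for $\beta$. It also gives
$M(\Pi)\le\Omega^{-2}+\gamma I$, so that $M(\Pi)^{-1}\ge\Omega^2-\gamma\Omega^4$
and $0\le\Theta_0-\Theta\le\gamma\Omega^2$. Since $\Pi^0(I-\Theta_0)=0$, we obtain
from (\ref{san})
\begin{equation*}
\|\Pi^{1/2}(x-p)\|\le\|\Pi^{1/2}(I-\Theta_0)x\|+\|(\Theta_0-\Theta)x\|
\le(\sqrt\gamma+\gamma)\|\Omega x\|.
\end{equation*}
This proves the upper bound for $\cE$. The last claim follows from
$\Pi p-\Pi^0x=\Pi(\Theta-\Theta_0)x+(\Pi-\Pi^0)\Theta_0x$.
\end{proof}

Thus, for small $\gamma$, the weak limit of the iterates is close to the solution
filtered by $(1-\eps^2/|t|^2)_+$, a shrinkage known in statistics as the
nonnegative garrote \cite{Bre}. The rest of the error is spread over the high
frequencies and tends weakly to $0$. Since $\cE_m\ge\beta_m\ge\beta$, the bounds
(\ref{sharp}) also show that stopping at the best step improves the limiting
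error only by a factor $1+O(\gamma)$.

\begin{remark}
The stabilization is due to the errors in the products. Let $\eps=0$ and
$\delta>0$, let the $A_N$ be symmetric positive definite, and let the vectors
$A^jb$ be linearly independent. Write $x_m=q(A_N)\bt$. The residual polynomial has
$m$ roots in $(0,\|A_N\|]$, so $q(0)\ge m/\|A_N\|$. By orthogonality, the inner
product of $x_m$ with the residual is $q(0)\rho_m^2$. For fixed $m$ we have
$A_N^j\bt\to A^jb$ for $1\le j\le m$, whence $\rho_m\ge\delta-o(1)$. Therefore
$\|x_m\|\ge m\delta/\|A\|-o(1)$.
\end{remark}

\begin{remark}
\label{fom}The minimal residual condition is also essential. The residual norm
$\rho_m^G$ of the Galerkin iterate $x_m^G=\|\bt\|V_mH_m^{-1}e_1$ satisfies
$(\rho_m^G)^{-2}=\rho_m^{-2}-\rho_{m-1}^{-2}$ \cite{CG} and
$\rho_m^G\le|h_{m+1,m}|\,\|x_m^G\|$. Under the assumptions of Theorem \ref{law},
$\rho_m$ has a positive limit and $|h_{m+1,m}|\le\|A\|+\eps+o(1)$. Hence
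$\|x_m^G\|\to\infty$ in probability when $m\to\infty$ and $m=o(N)$.
\end{remark}

\section{The attainable accuracy}

\label{cinque}

We now compare the Arnoldi process with arbitrary algorithms. To obtain a bound
for each individual pair $(A,x)$, we let the algorithm know $A$, $x$, $\eps$ and
$\delta$, and we hide only the basis. With the notation (\ref{tru}), let
$U\in\mathbb R^{N\times r}$ have independent $\mathcal N(0,N^{-1})$ entries, and
set
\begin{equation}
A_U=UA'U^T,\qquad x_U=U(U^TU)^{-1}x',\qquad b_U=A_Ux_U=Ub'.  \label{ran}
\end{equation}
Since $\|U^TU-I\|\to0$ in probability, an orthogonal change of basis turns
(\ref{ran}) into a discretization of $(A,b)$ with $x_U\to x$. So Theorem \ref{law}
applies to it.

Let $U$, $g_0$ and the matrix $\Gamma$ of Section \ref{due} be independent. An
\emph{algorithm with $m$ products} receives $\bt=b_U+\delta g_0$, multiplies
$A_U+\eps\Gamma$ by $m$ vectors of its choice, and returns a vector $\widehat x$.
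Its choices may be adaptive, nonlinear and randomized. The perturbation is fixed,
so it cannot be averaged out by repeating a product.

\begin{theorem}
\label{opt}Assume (\ref{stab}) and let $m_N=o(N)$. Uniformly over $m\le m_N$ and
over all algorithms with $m$ products,
\begin{equation}
\Ex\|\widehat x-x_U\|^2\ge\beta_{m+1}^2-o(1)\ge\beta^2-o(1).  \label{low}
\end{equation}
If $A$ is normal, $\delta>0$, and products with $(A_U+\eps\Gamma)^T$ are allowed as
well, then
$\Ex\|\widehat x-x_U\|^2\ge\|\Omega x\|^2/(3+\gamma^2)-o(1)$, where
$\gamma=\eps\|x\|/\delta$.
\end{theorem}

\begin{proof}
We may assume that the algorithm is deterministic and, by linearity, that its
queries $v_1,\dots,v_m$ are orthonormal. We also reveal $u_j=U^Tv_j$ just before
the $j$-th product
\begin{equation*}
w_j=UA'u_j+\eps\Gamma v_j .
\end{equation*}
Let $\mathcal F_k$ be generated by $\bt$ and by $u_j,w_j$ for $j\le k$, and put
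$X_k=\sum_{j\le k}u_ju_j^T$.

Each observation is a linear function of the Gaussian array $(U,g_0,\Gamma)$, with
coefficients determined by the earlier observations. By induction, the law of
the array given $\mathcal F_k$ is the Gaussian law obtained by treating these
coefficients as constants. Let $a$ be an $\mathcal F_k$-measurable unit vector
orthogonal to $v_1,\dots,v_k$. The vector $U^Ta$ enters the observations
\begin{equation}
a^T\bt=\langle b',U^Ta\rangle+\delta\,a^Tg_0,\qquad
a^Tw_j=\langle A'u_j,U^Ta\rangle+\eps\,a^T\Gamma v_j .  \label{obs}
\end{equation}
The $u_j$, and the components of $\bt$ and $w_j$ orthogonal to $a$, depend only on
$(I-aa^T)[U,g_0,\Gamma]$. For constant coefficients they are therefore independent
of $U^Ta$ and of (\ref{obs}). The noise terms in (\ref{obs}) are independent, with
variances $\delta^2/N$ and $\eps^2/N$. Gaussian regression gives, on
$\mathbb R^r$,
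\begin{equation}
\operatorname{Cov}(U^Ta\mid\mathcal F_k)=N^{-1}\Psi'(X_k).  \label{cov}
\end{equation}

For $k<m$ the vectors $v_1,\dots,v_{k+1}$ are $\mathcal F_k$-measurable. Complete
them measurably to an orthonormal basis by $N-k-1$ vectors $a$. Then
$U^TU=X_{k+1}+\sum_aU^Taa^TU$, and (\ref{cov}) yields
\begin{equation*}
I=\Ex\,U^TU\ge\Ex X_{k+1}+\Big(1-\frac{k+1}N\Big)\Ex\,\Psi'(X_k).
\end{equation*}
Put $\overline X_k=\Ex X_k$, so that $0\le\overline X_k\le I$. Since $\Psi'$ is
convex, Jensen's inequality gives
\begin{equation}
\overline X_{k+1}\le\cR'(\overline X_k)+\frac{k+1}NI\le\cR(\overline X_k)+o(1)I .
\label{sub}
\end{equation}
Now sum the conditional variances of $a^TUx'$ over an orthonormal basis of the
complement of $v_1,\dots,v_m$. Using (\ref{cov}) and Jensen's inequality again,
\begin{equation*}
\Ex\|\widehat x-Ux'\|^2\ge\Big(1-\frac mN\Big)\langle\Psi'(\overline X_m)x',x'\rangle
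=\|x\|^2-\langle\cR(\overline X_m)x,x\rangle-o(1).
\end{equation*}
By (\ref{sub}), Proposition \ref{sha}(b) applies to
$\overline X_0,\dots,\overline X_m,\cR(\overline X_m)$. So the right hand side is
at least $\beta_{m+1}^2-o(1)$. Finally $\Ex(U^TU)^{-1}=N(N-r-1)^{-1}I$, whence
$\Ex\|x_U-Ux'\|^2=\|x'\|^2(r+1)/(N-r-1)\to0$. This proves (\ref{low}).

For the last claim, let each query return both products. This adds to
(\ref{obs}) the observations $\langle A'^Tu_j,U^Ta\rangle+\eps\,v_j^T\Gamma a$.
In an orthonormal basis containing $a,v_1,\dots,v_m$, the numbers $a^T\Gamma v_j$
and $v_j^T\Gamma a$ are distinct entries of $\Gamma$ that occur in no other
observation. Thus $\Psi'(X_m)$ in (\ref{cov}) is replaced by
\begin{equation*}
\big(I+\delta^{-2}b'b'^T+\eps^{-2}(A'X_mA'^T+A'^TX_mA')\big)^{-1}.
\end{equation*}
By Jensen's inequality and $\overline X_m\le I$, the mean square error is at least
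\begin{equation*}
\big\langle\big(I+(2+\gamma^2)\eps^{-2}|A|^2\big)^{-1}x,x\big\rangle-o(1),
\end{equation*}
and the claim follows.
\end{proof}

By Theorem \ref{law}, $\beta_{m+1}$ is the limiting distance of the solution from
$\cV_{m+1}$, the space that the Arnoldi process builds with $m$ products. In this
sense the process is optimal at every step, also for nonnormal operators. For
normal operators the iterates themselves are nearly optimal. If $\gamma<1$, the
limit $\cE^2$ exceeds the lower bound by a factor at most
$(1+4\gamma)/(1-\gamma)$. Against methods that also use the transpose, such as
LSQR with any stopping rule, the factor is at most $8$. For this comparison one
may project $x_m$ onto a large fixed ball, which turns the convergence in Theorem
\ref{law} into convergence of the mean square error.

\section{The choice of $\protect\lambda$}

\label{sei}

We return to (\ref{fz}), with $A$ compact, self-adjoint and positive semidefinite,
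and $\lambda>0$. Put
\begin{equation*}
B=I-\lambda Z=A(A+\lambda I)^{-1},\qquad y=b+\lambda x .
\end{equation*}
Then $B$ is compact and self-adjoint, and $By=b$. Suppose that the $j$-th shifted
solve returns
\begin{equation}
(A_N+\lambda I)^{-1}v_j-(\eps/\lambda)g_j .  \label{sol}
\end{equation}
Since $\|Z\|=1/\lambda$, the number $\eps$ is now a relative accuracy. Let $\Hu_m$
be the Hessenberg matrix of this Arnoldi process, started from $\bt$, and let
$\underline I$ be the identity with a zero row appended. The same basis satisfies
(\ref{cla}) for a discretization of $B$, with Hessenberg matrix
$\underline I-\lambda\Hu_m$.

Since $\lambda f(z)=(1-\lambda z)^{-1}-1$, the RA iterate $\|\bt\|V_mf(H_m)e_1$ of
\cite{BNR} equals $(y_m^G-\bt)/\lambda$, where $y_m^G$ is the Galerkin iterate for
$By=b$. In view of Remark \ref{fom}, we replace it by
\begin{equation}
x_m^{\mathrm{MR}}=\frac{y_m-\bt}{\lambda},\qquad
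y_m=V_m\arg\min_\xi\big\|\,\|\bt\|e_1-(\underline I-\lambda\Hu_m)\xi\big\|,
\label{ramr}
\end{equation}
which requires no further solve. Its error is described by the function
\begin{equation*}
W_\lambda(t)=\Big(1+\frac t\lambda\Big)
\min\Big\{1,\ \eps\Big(1+\frac\lambda t\Big)\Big\},\qquad W_\lambda(0)=1 .
\end{equation*}

\begin{proposition}
\label{ra}Under the above assumptions, if $m\to\infty$ and $m=o(N)$, then
$\|x_m^{\mathrm{MR}}-x\|$ converges in probability to a number $\cE(\lambda)$ with
\begin{equation}
\cE(\lambda)\le\delta/\lambda+\sqrt2\,\|W_\lambda(A)x\|.  \label{ub}
\end{equation}
If $\gamma=\eps\|b+\lambda x\|/\delta\le1$, then
\begin{equation}
|\cE(\lambda)^2-J(\lambda)|\le6\gamma J(\lambda),\qquad
J(\lambda)=\delta^2/\lambda^2+\|W_\lambda(A)x\|^2 .  \label{uc}
\end{equation}
\end{proposition}

\begin{proof}
Apply Theorems \ref{law} and \ref{nor} to $By=b$, and let $\Omega$, $\Pi$, $p$,
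$\cE$ refer to this equation. Then $\Omega y=\lambda W_\lambda(A)x$ and
$\lambda(x_m^{\mathrm{MR}}-x)=y_m-y-\delta g_0+o(1)$. We have $\|g_0\|\to1$, and
$\langle g_0,u\rangle\to0$ for fixed $u$. Since $\bt\in\cV_m$, it follows that
$\langle y_m,\bt\rangle\to\langle p,b\rangle$, whereas
$\langle y_m,b\rangle\to\langle\Pi p,b\rangle$. Therefore the limit exists and
\begin{equation*}
\lambda^2\cE(\lambda)^2=\cE^2+\delta^2-2\langle(I-\Pi)p,b\rangle .
\end{equation*}
The triangle inequality gives $\lambda\cE(\lambda)\le\cE+\delta$, and hence
(\ref{ub}). On $\cK$ we have $0\le I-\Pi\le\Omega^2$. Moreover
$\|\Omega p\|\le2\|\Omega y\|$ by (\ref{xp}), and
$\|\Omega b\|=\|\Omega By\|\le\eps\|y\|=\gamma\delta$. So the last term above is at
most $2\gamma(\delta^2+\|\Omega y\|^2)$ in modulus, and (\ref{sharp}) gives
(\ref{uc}).
\end{proof}

For small $\gamma$, formula (\ref{uc}) shows a loss of accuracy on both sides, like
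that reported in \cite{BNR}. For small $\lambda$ the error grows like
$\delta/\lambda$. For large $\lambda$ the spectral components below about
$\eps\lambda$ are lost. Thus the truncation level is $\eps\lambda$ rather than
$\lambda$.

\begin{remark}
We always have $W_\lambda(t)\le\eps(2+t/\lambda+\lambda/t)$. Let $\delta=0$, and
let $x$ belong to the spectral subspace of an interval $[a_1,a_2]$ with $a_1>0$.
The maximum of this bound over the interval is smallest for
$\lambda=\sqrt{a_1a_2}$, which is the value found in \cite{BNR} from condition
numbers. With this shift and $\kappa=a_2/a_1$, (\ref{ub}) gives
$\cE(\lambda)\le\sqrt2\,\eps(\kappa^{1/4}+\kappa^{-1/4})^2\|x\|$.
\end{remark}

\section{Extension to Tikhonov regularization}

\label{sette}

For noisy data, \cite{BNR} replaces $Z$ by the inverse of a Tikhonov matrix. When
the regularization matrix is the identity, this amounts to applying RA to
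$A^TAx=A^T\bt$. We consider the corresponding iterates (\ref{ramr}), where the
solves with $A_N^TA_N+\lambda I$ have errors as in (\ref{sol}). Neither normality
nor (\ref{stab}) is now needed.

\begin{proposition}
Let $A$ be any compact operator, and let $b=Ax\ne0$, $\lambda>0$ and $\delta\ge0$.
If $m\to\infty$ and $m=o(N)$, the error of these iterates converges in probability
to a limit that does not depend on $\delta$ and is at most
$\sqrt2\,\|W_\lambda(A^TA)x\|$. If $x\perp\ker A$, this bound tends to $0$ as
$\eps\to0$. If $x=(A^TA)^\mu w$ with $0<\mu\le1$, then
\begin{equation}
\|W_\lambda(A^TA)x\|\le2(2\eps\lambda)^\mu\|w\|+\frac{4\eps}{\lambda}\|A^Tb\|.
\label{rat}
\end{equation}
\end{proposition}

\begin{proof}
The matrix $A_N$ is within $o(1)$ of the matrix $A'$ of (\ref{tru}), and
$\|Pg_0\|\to0$ in probability. Hence $A_N^T\bt\to A^Tb$, and $A^Tb\ne0$ because
$\langle A^Tb,x\rangle=\|b\|^2$. So $A_N^TA_N$ and $A_N^T\bt$ form a discretization
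of the normal equations, to which Proposition \ref{ra} applies with noise level
$0$. The second claim follows by dominated convergence. For (\ref{rat}), use
$W_\lambda(t)\le2\min\{1,2\eps\lambda/t\}$ for $t\le\lambda$, and
$W_\lambda(t)\le4\eps t/\lambda$ for $t>\lambda$.
\end{proof}

For data of unit size, the bound (\ref{rat}) is small in the whole range
$\eps\ll\lambda\ll1/\eps$. Within our model, this is a counterpart of the weak
dependence on $\lambda$ observed in \cite{BNR}.

\section{Conclusions}

In the Gaussian model, and as long as the number of steps is small compared with
the dimension, errors in the products regularize the minimal residual Arnoldi
method. Under the stabilizability condition, a single Riccati recursion describes
both the computed subspace and the limit of what any algorithm can learn from the
same number of products. For normal operators and dominant white data noise, the
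unstopped iterates reach this limit up to a factor $1+O(\gamma)$. In the rational
method the same analysis shows how the attainable error depends on the shift.

We have assumed isotropic errors of equal size and exact orthogonalization.
Errors whose size varies with the step, the correlated errors of a Cholesky
factorization, and the loss of orthogonality in the Gram--Schmidt process are not
covered. We also do not know whether the factor $n^2$ in Theorem \ref{fin}(ii) can
be removed.

\end{document}
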